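# THE EXACT CODING THEOREM FOR ENUMERABLE OBJECTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a nonhalting machine with random input converges to $x$ with probability at least $2^{-n}$. How long can the shortest program for $x$ be? Schmidhuber's coding theorem for enumerable output machines gives $n$ plus the complexity of $n$, and he conjectured that the second term can be dropped. We show that for every large $n$ the worst case is exactly $n+\kappa(n)+O(1)$, where $2^{-\kappa(n)}$ is the probability that a universal monotone machine prints $n$ ones and nothing else. The same upper bound holds for monotone and general Turing machines, for finite and infinite $x$. For all three machine types, $\kappa$ is the least approximable correction term. In particular, all three of Schmidhuber's coding conjectures are false, already on unary strings.

## 1 Introduction to Coding Without Halting

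For halting programs, probability and description size are interchangeable. By the Coding Theorem of Levin and Chaitin [13, 3], the prefix complexity $K(x)$ is the negative logarithm of the probability of $x$, up to a constant.

Schmidhuber [16, 17] extended both notions to three kinds of machines that may run forever. Monotone machines (MTMs) only append to their output. Enumerable output machines (EOMs) may increase it lexicographically. General machines (GTMs) may edit it freely. Each class $C\in\{M,E,G\}$ has a complexity $K^C$, a probability $P^C$, and a rounded negative log-probability $KP^C$. The main link between them is Theorem 5.3 of [16]:
$$K^E(x)\le KP^E(x)+K^E(KP^E(x))+O(1). \tag{1}$$
Conjectures 5.1–5.3 of [16] assert that $K^C(x)\le KP^C(x)+O(1)$ for $C=M,E,G$, respectively.

**Example 1.1 (Reading is irreversible).** A program may specify a number $n$ and then supply $n$ bits of data. Suppose it specifies $n$ only in the limit. A temporary underestimate does no harm, since the machine can read more data later. An overestimate lengthens the program for good. This suggests that only approximations of $n$ from below are useful.

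We will see that the exact correction term is determined by the *total probability* of all approximations of $n$ from below.

### 1.1 Outline of Main Results

Section 2 fixes the model and introduces
$$\kappa(n)=-\log P^M(1^n).$$

Section 3 determines how many short programs a nonhalting machine can have. Lemma 3.1 shows that the $2^n$-th shortest has at least $n+\kappa(n)-O(1)$ bits. Theorem 3.1 attains this bound for all $n$ simultaneously, in a way compatible with the output restrictions of MTMs and EOMs.

Section 4 proves the new coding theorem (Theorem 4.1). For each $C\in\{M,E,G\}$ and each finite or infinite $x$ with $P^C(x)>0$,
$$K^C(x)\le KP^C(x)+\kappa(KP^C(x))+O(1). \tag{2}$$

Section 5 proves optimality. For EOMs, (2) is attained within a constant at every probability level (Theorem 5.1). For all three classes, no approximable function improves on $\kappa$ by more than a constant, even on a sparse set of arguments (Theorem 5.2).

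Section 6 refutes the three conjectures and compares (2) with (1). The meaning of (1) depends on how the integer $KP^E(x)$ is written. In unary, (1) is true, and (2) improves it by an unbounded amount. In binary, (1) turns out to be false. Section 6 also treats the universal cumulatively enumerable measure and discusses earlier work.

## 2 Preliminaries

### 2.1 Notation

Let $B=\{0,1\}$ and $B^\sharp=B^*\cup B^\infty$. We write $\lambda$ for the empty string, $l(x)$ for the length of $x$, and $\preceq$ for the lexicographic order, in which a string precedes its proper extensions. Logarithms are binary.

A real function is *approximable* if it is the pointwise limit of a computable sequence of rational functions. It is *enumerable* if that sequence can be chosen nondecreasing. We use the limit lemma: a function computable with an oracle for the halting problem is computable in the limit, and conversely.

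A *dyadic interval* is a set $I=[i2^{-k},(i+1)2^{-k})\subseteq[0,1)$, and we put $k(I)=k$. A *complete code* is a finite subset of $B^*$ that contains exactly one prefix of each infinite string.

### 2.2 Machines, Complexities, Probabilities

We use the definitions of [16]. A machine $T$ requests input bits one at a time and holds a finite output, initially $\lambda$. Over time, the output of an MTM is nondecreasing in the prefix order, that of an EOM is nondecreasing in $\preceq$, and that of a GTM is unrestricted. A halted machine is treated as idling.

The *program* of a run is the string of **all** bits it ever reads. The output *converges* to a finite $x$ if it eventually equals $x$. It converges to an infinite $x$ if each prefix of $x$ is eventually a prefix of the output. Outputs of MTMs and EOMs always converge.

$K_T(x)$ is the least length of a program whose output converges to $x$. $P_T(x)$ is the probability of convergence to $x$ when the input consists of fair coin tosses. Each class $C$ has a universal machine $U^C$, which defines $K^C$, $P^C$ and $KP^C=\lceil-\log P^C\rceil$. For every $T$ in $C$,
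$$K^C\le K_T+O(1),\qquad P_T=O(P^C).$$
In particular, $K^G\le K^E+O(1)\le K^M+O(1)$, $P^M=O(P^E)$ and $P^E=O(P^G)$.

**Definition 2.1 (Corrections).** A function $f:\mathbb N\to\mathbb R$ is a *correction for $C$* if there is a constant $c$ such that, for all $n$ and all $x\in B^\sharp$,
$$P^C(x)\ge2^{-n}\quad\Longrightarrow\quad K^C(x)\le n+f(n)+c.$$

### 2.3 The Function $\kappa$

**Lemma 2.1.**

(a) $\kappa$ is approximable, and $\sum_n2^{-\kappa(n)}\le1$.

(b) $\kappa(n)\le K^E(1^n)+O(1)\le K(n)+O(1)$.

(c) $|\kappa(n)-\kappa(m)|\le2\log(|n-m|+1)+O(1)$.

(d) If $F:\mathbb N\to[0,1]$ is enumerable and nonincreasing, then $F(n)-F(n+1)=O(2^{-\kappa(n)})$.

**Proof.** (a) The probability that $U^M$ has output $1^n$ at time $t$ is a computable rational that tends to $P^M(1^n)>0$. Convergence to different strings gives disjoint events.

(b) The number of leading ones in the output of an EOM never decreases, so an MTM can print these ones. Hence $\kappa(n)\le K^M(1^n)\le K^E(1^n)+O(1)$. The second inequality is immediate.

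(c) Let an MTM draw $j\in\mathbb Z$ with probability at least a constant times $(|j|+1)^{-2}$. It then simulates $U^M$ and keeps the output $1^{\max(0,i+j)}$, where $i$ is the length of the simulated output. Universality gives the claim.

(d) Let an MTM read a uniformly random real $u\in[0,1]$ and extend its output to at least $n$ ones whenever it discovers that $u<F(n)$. It converges to $1^n$ with probability at least $F(n)-F(n+1)$. $\Box$

## 3 The Supply of Short Programs

### 3.1 Counting Programs

Fix $C$. Let $D_n$ consist of the first $2^n$ finite programs of $U^C$, ordered by length and then lexicographically. Programs with divergent output are included.

Let $L_t$ be the set of strings $p$ such that, on some input, $U^C$ has read exactly $p$ after $t$ steps. This is a complete code, and it evolves by replacements of words $p$ by $p0,p1$. Each word enters at most once and leaves at most once. The finite programs are the words that stay forever.

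Let $D_{n,t}$ consist of the first $2^n$ words of $L_t$, or of all its words if there are fewer. Since $U^C$ has infinitely many finite programs, $D_{n,t}=D_n$ for all large $t$.

**Lemma 3.1.** Every finite program outside $D_n$ has length at least $n+\kappa(n)-O(1)$.

**Proof.** Put $S_t(n)=\sum_{p\in D_{n,t}}2^{-l(p)}$. This is the largest total weight of at most $2^n$ words of $L_t$. Any such collection in $L_{t+1}$ descends from at most $2^n$ words of $L_t$, whose total weight is at least as large. So $S_t(n)$ is nonincreasing in $t$, with limit $S(n)=\sum_{p\in D_n}2^{-l(p)}$.

Put $S(-1)=0$. Then $F(n)=1-S(n-1)$ satisfies the hypotheses of Lemma 2.1(d). If $\ell$ is the greatest length in $D_n$, then
$$2^{n-1-\ell}\le S(n)-S(n-1)=O(2^{-\kappa(n)}).$$
Programs outside $D_n$ have length at least $\ell$. $\Box$

### 3.2 Teams of Programs

To match Lemma 3.1, code space reserved for one value of $n$ must be reusable for others. We organize the reuse as follows.

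**Definition 3.1 (Teams).** A *configuration* consists of a complete code partitioned into *teams*, together with a partition of $[0,1)$ into dyadic intervals, one for each team. The team on $I$ has a *level* $n\ge0$ and consists of $2^n$ words, each of length $n+k(I)$.

The initial configuration is the single team $\{\lambda\}$ on $[0,1)$. There are three moves.

> **Refine.** Replace each word $p$ of a team by $p0$ and $p1$. The interval is unchanged, and the level grows by one.
>
> **Split.** Replace a team $A$ on $I$ by the teams $\{p0:p\in A\}$ and $\{p1:p\in A\}$ on the two halves of $I$. Both have the level of $A$.
>
> **Merge.** Unite two teams of equal level on the two halves of a dyadic interval. The words are unchanged, and the level grows by one.

**Definition 3.2 (Compatible requests).** A *request* $(I,n)$ asks for a team of level $n$ on the dyadic interval $I$. A sequence of requests beginning with $([0,1),0)$ is *compatible* if, whenever $(I,n)$ precedes $(I',n')$,
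$$I'\subseteq I\ \Longrightarrow\ n'\ge n, \tag{3}$$
$$I'\supsetneq I\ \Longrightarrow\ n'+k(I')\ge n+k(I). \tag{4}$$

**Lemma 3.2.** The requests of a compatible sequence can be served effectively, in order, each by finitely many moves. Serving $(I,n)$ affects only teams whose intervals meet $I$. It changes nothing if the requested team is already present.

**Proof.** We maintain two properties of every current team, say of level $m$ on $J$.

1. Some past request $(I_0,n_0)$ has $J\subseteq I_0$ and $m=n_0$.
2. If $J\ne[0,1)$, then some past request $(I_1,n_1)$ has $I_1$ properly contained in the dyadic parent of $J$, and $m+k(J)\le n_1+k(I_1)$.

A team that has just been requested has both properties, with its own request as witness. Now consider a new request $(I,n)$.

Suppose $I$ lies within a current interval $J$, whose team has level $m$. Property 1 and (3) give $m\le n$. Split repeatedly down to $I$, and refine the team on $I$ to level $n$. The other teams created by these splits inherit property 1. They have property 2 with witness $(I,n)$, because their level is $m\le n$ and their intervals are at least as long as $I$.

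Otherwise $I$ is a union of several current intervals, whose parents all lie within $I$. By property 2 and (4), their teams have word lengths at most $n+k(I)$. Refine each of them to exactly this word length. A shortest current interval properly inside $I$ has its sibling among the current intervals, and the two teams now have equal levels. Merge them, and repeat until a single team on $I$ remains. Its level is $n$. $\Box$

### 3.3 An Optimal Schedule

A team is *permanent* in a sequence of configurations if, from some stage on, it is present and takes part in no move.

**Theorem 3.1.** There is a computable sequence of configurations, each reached from its predecessor by finitely many moves, with the following property. For every $n$, some permanent team has level greater than $n$ and word length at most $n+\kappa(n)+13$.

**Proof.** Let $Z_t$ be the length of the output of $U^M$ after $t$ steps on random input. Let $H$ be independent of that input, with $\Pr[H=i]=2^{-i-1}$ for $i\ge0$. Put
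$$Y_t=\lfloor Z_t/7\rfloor+1-H,\qquad a_t(j)=\Pr[Y_t>j]\quad(j\ge0),$$
$$b_t(j)=\Pr[Y_t=j]=a_t(j-1)-a_t(j)\quad(j\ge1).$$
These are computable rationals, and for each $t$ they vanish beyond a computable bound on $j$. The number $a_t(j)$ is nondecreasing in $t$ and nonincreasing in $j$. The distribution of $H$ gives
$$b_t(j+1)\le2b_t(j). \tag{5}$$

The limit $b(j)=\lim_t b_t(j)$ exists. If $U^M$ converges to $1^n$ and $H=0$, then $Y_t=\lfloor n/7\rfloor+1$ for large $t$. Hence
$$b(\lfloor n/7\rfloor+1)\ge2^{-\kappa(n)-1}>0. \tag{6}$$

Call $[a_t(j),a_t(j-1))$ the *zone* of $j$ at stage $t$. The zones of one stage are disjoint subsets of $[0,1)$. After the initial request, we issue requests as follows.

> **Algorithm SCHEDULE.** At stage $t$, do the following for each $j\ge1$ with $b_t(j)>0$.
>
> **1.** Choose a power of two $\delta$ with $3\delta\le b_t(j)\le24\delta$. Keep the previous choice for $j$ if it still qualifies. Otherwise take the one with $6\delta\le b_t(j)<12\delta$.
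>
> **2.** Let $e$ be the multiple of $\delta$ with $\delta\le e-a_t(j)<2\delta$. Put $I_t(j)=[e,e+\delta)$, and issue the request $(I_t(j),7j)$.

Since $3\delta\le b_t(j)$, the interval $I_t(j)$ lies in the zone of $j$.

*Compatibility.* Let $s\le t$, and suppose $I=I_s(j)=[e,e+\delta)$ meets $I'=I_t(j')=[e',e'+\delta')$. A common point $u$ satisfies
$$a_t(j')\le u<a_s(j-1)\le a_t(j-1).$$
Thus $h=j'-j\ge0$, which proves (3).

If $I'\supsetneq I$, then $e'\le e$ and $\delta'\ge2\delta$. By (5),
$$\delta'\le e'-a_t(j')\le e-a_s(j')<2\delta+\sum_{i=j+1}^{j'}b_s(i)\le2\delta+24\delta\,(2^{h+1}-2).$$
This excludes $h=0$. For $h\ge1$ it gives $\delta'<48\cdot2^h\delta\le2^{7h}\delta$. Hence $k(I)-k(I')\le7h$, which proves (4). So Lemma 3.2 serves all the requests.

*Permanence.* Fix $n$ and put $j=\lfloor n/7\rfloor+1$. Since $b_t(j)$ has a positive limit, any two of its sufficiently late values differ by a factor less than 2. Therefore $\delta$ changes only finitely often. After its last change, $e$ is a bounded nondecreasing multiple of $\delta$, so it too becomes constant.

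From then on the request for $j$ is repeated at every stage, and all other requests are disjoint from it. Its team is therefore permanent. The level satisfies $n<7j\le n+7$. By (6), $\delta\ge b(j)/24\ge2^{-\kappa(n)}/48$. So the word length $7j-\log\delta$ is at most $n+\kappa(n)+13$. $\Box$

## 4 From Probability to Program Size

### 4.1 Rounding a Distribution

Let $\le$ be either the prefix order or the lexicographic order on $B^*$, and put ${\uparrow}y=\{z\in B^*:y\le z\}$. In both orders, incomparable strings have disjoint sets ${\uparrow}y$.

**Lemma 4.1.** Given $n$ and a finitely supported rational probability distribution $\pi$ on $B^*$, one can compute a multiset $R$ of $2^n$ strings with the following properties.

(a) $|R\cap{\uparrow}y|=\lfloor2^n\pi({\uparrow}y)\rfloor$ for all $y$.

(b) If $S$ is a singleton or the set of all extensions of a string, and $\pi(S)\ge2^{-n}$, then $R$ meets $S$.

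(c) Let $A$ be a multiset of $2^n$ strings with
$$|A\cap{\uparrow}y|\le2^n\pi({\uparrow}y)\quad\text{for all }y. \tag{7}$$
Then there is a bijection from $A$ to $R$ that sends each $a$ to an element of ${\uparrow}a$.

**Proof.** For the prefix order, put $N(y)=\lfloor2^n\pi({\uparrow}y)\rfloor$ and give $y$ the multiplicity
$$N(y)-N(y0)-N(y1)\ \ge\ \lfloor2^n\pi(\{y\})\rfloor.$$
Telescoping gives (a), and (b) follows.

For the lexicographic order, take the quantiles
$$r_i=\max\{y:\pi({\uparrow}y)\ge i2^{-n}\},\qquad 1\le i\le2^n.$$
Each maximum is attained in the support of $\pi$, and (a) is immediate. A set $S$ as in (b) is an order interval. If $q$ is the mass strictly above $S$, then $(q,q+\pi(S)]$ contains some $i2^{-n}$, and this $r_i$ lies in $S$.

For (c), take any submultiset $A'$ of $A$, and let $y^1,\dots,y^s$ be its distinct minimal elements. The sets ${\uparrow}y^i$ are disjoint and cover $A'$. By (7), integrality and (a),
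$$|A'|\le\sum_i|A\cap{\uparrow}y^i|\le\sum_i|R\cap{\uparrow}y^i|.$$
The last sum counts the elements of $R$ available to $A'$. Hall's marriage theorem gives the bijection. $\Box$

### 4.2 Listing the Probable Outputs of a GTM

**Lemma 4.2.** There is a computable function $g(n,i,t)\in B^*$ such that, whenever $P^G(x)>2^{-n}$, the sequence $g(n,i,0),g(n,i,1),\dots$ converges to $x$ for some $i$ with $1\le i\le2^n$.

**Proof.** Pad every finite string with infinitely many copies of a new letter $\#$. Convergence of outputs then becomes letterwise convergence of padded outputs.

Let $W_n$ be the set of words $\sigma$ over $\{0,1,\#\}$ such that, for all large $t$, the padded output of $U^G$ at time $t$ begins with $\sigma$ with probability greater than $2^{-n}$. This set is prefix-closed, and its antichains have fewer than $2^n$ elements. It is $\Sigma^0_2$, hence enumerable with a halting oracle, uniformly in $n$. By Fatou's lemma it contains every prefix of the padded $x$.

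Enumerate $W_n$ with the oracle, listing parents before children. A word joins the chain of its parent if it is the first child to appear. Otherwise it starts a new chain, as does the root. At any moment the chains end in distinct leaves of the tree listed so far. So fewer than $2^n$ chains are ever started.

One chain, say the $i$-th, contains infinitely many prefixes of the padded $x$. Following it computes the padded $x$ from $n$, $i$ and the oracle. To define $g(n,i,t)$, run this procedure for $t$ steps with the $t$-step approximation of the halting set, and cut the resulting word before its first $\#$. Each letter depends on finitely many oracle answers, so it is eventually correct. $\Box$

### 4.3 The Coding Theorem

**Theorem 4.1.** $\kappa$ is a correction for each of $M$, $E$ and $G$. In particular, (2) holds.

**Proof.** We attach a *label* in $B^*$ to each word in the configurations of Theorem 3.1. At stage $t$, a machine $T$ reads input until the string it has read belongs to the current code, and outputs the label of that word. This is possible because the moves only replace words by their extensions. Every word of a permanent team is a finite program of $T$.

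*The cases $C=M,E$.* Let $\le$ be the output order of the class. Let $\pi_t$ be the distribution of the output of $U^C$ at time $t$. Then $\pi_t({\uparrow}y)$ is nondecreasing in $t$.

We maintain that the labels of each team satisfy (7), with $\pi=\pi_t$ and with $n$ equal to the team's level. Initially the only label is $\lambda$. During a move, new words inherit the labels of their parents.

Condition (7) bounds the *fraction* of a team's labels that lie in ${\uparrow}y$. Refining and splitting preserve this fraction, and merging averages two such fractions. So all moves preserve (7), and so does the passage from $t$ to $t+1$.

After the moves of stage $t$, relabel each team by the bijection of Lemma 4.1(c) for $\pi_t$, found by finite search. Lemma 4.1(a) shows that (7) still holds. No label decreases, so $T$ belongs to class $C$.

Now let $P^C(x)\ge2^{-n}$, and take the permanent team that Theorem 3.1 provides for $n$. Its level $m$ exceeds $n$.

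- If $x$ is finite, Fatou's lemma gives $\pi_t(\{x\})>2^{-m}$ for large $t$. By Lemma 4.1(b), some word of the team has label $x$ infinitely often. Its output converges, so it converges to $x$.
- If $x$ is infinite, apply the same argument to the set of extensions of a prefix $z$ of $x$. Some word of the team has a limit output beginning with $z$. The team is finite, so one word works for infinitely many $z$. Its output converges to $x$.

*The case $C=G$.* At stage $t$, give the $i$-th word of each team of level $m$ the label $g(m,i,t)$. If $P^G(x)\ge2^{-n}$, Lemma 4.2 shows that some word of the permanent team for $n$ has output converging to $x$.

In every case $K_T(x)\le n+\kappa(n)+13$, and universality completes the proof. $\Box$

## 5 Can the Correction Be Smaller?

### 5.1 EOMs: Equality at Every Level

**Theorem 5.1.** For all sufficiently large $n$,
$$\max\{K^E(x):P^E(x)\ge2^{-n}\}=n+\kappa(n)+O(1).$$
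Moreover, there are finite strings $x^n$ with
$$KP^E(x^n)=n+O(1),\qquad K^E(x^n)=n+\kappa(n)+O(1).$$
Hence an arbitrary function $f$ is a correction for $E$ if and only if $f\ge\kappa-O(1)$.

**Proof.** Use the sets $D_n$ and $D_{n,t}$ of Section 3.1 for $U^E$. By a finite injury argument we build an EOM $T$ and finite strings $x^n$ such that $P_T(x^n)\ge2^{-n-2}$ and no program in $D_n$ has output converging to $x^n$. The idea is to offer candidates in decreasing lexicographic order. A program that reaches one candidate can never return to a later one.

Every nonempty word $v$ has a counter $c(v)$, initially 0. The current *address* of the word $v$ with bits $v_1,\dots,v_m$ is
$$\alpha(v)=v_1\,1^{c(v_1)}0\ \ v_2\,1^{c(v_1v_2)}0\ \cdots\ v_m\,1^{c(v_1\cdots v_m)}0.$$
For each $n$ there is a *marker*, which sits on a word of length $n+2$. Whenever a marker is placed on a word, the counter of that word is increased by one.

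A word of length $n+2$ is *free* if it extends none of the words carrying markers $0,\dots,n-1$. The number of free words is at least
$$2^{n+2}-\sum_{m<n}2^{n-m}>2^{n+1}.$$

> **Algorithm EVADE.** At stage $t$, treat $n=0,\dots,t$ in order.
>
> **1.** Suppose $n=t$, or $D_{n,t}\ne D_{n,t-1}$, or a marker of smaller index has been placed during this stage. Then *reset* marker $n$: place it on the lexicographically largest free word.
>
> **2.** Otherwise let $v$ be its position. If some $p\in D_{n,t}$ has output $\alpha(v)$ on $U^E$ at time $t$, *advance* the marker: place it on the next smaller free word.
>
> By the end of the stage, $T$ has read $t+2$ input bits. Let $v$ be the marked prefix of these bits if there is one, and all $t+2$ bits otherwise. Then $T$ outputs $\alpha(v)$.

At the end of each stage the marked words form an antichain, so the output is well defined.

*The markers settle.* Consider a period that begins with a reset of marker $n$ and contains no further reset of it. During this period the set $D_{n,t}$, the free words, and the counters of words shorter than $n+2$ are constant.

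Let $v'\prec v$ be words of length $n+2$. Their addresses agree up to the first bit at which $v'$ and $v$ differ. So every address of $v'$ during the period precedes every address of $v$ during the period.

A word $p$ that causes an advance from $v$ has, from then on, an output no smaller than that address of $v$. It cannot cause another advance in the period. Thus there are at most $2^n$ advances in the period, and the free words never run out. Since $D_{n,t}$ stabilizes, induction on $n$ shows that each marker is placed only finitely often.

*$T$ is an EOM.* Suppose that during a stage the counter of some prefix of a word $u$ grows. Then the old and new addresses of $u$ first differ at a position where the old one has 0 and the new one has 1. So the new address exceeds every extension of the old one. If no such counter grows, the address is unchanged.

Fix an input, and let $v$ and $v'$ be the prefixes used for output at two consecutive stages. If $v'$ extends or equals $v$, the output does not decrease, by the preceding paragraph. If $v'$ is shorter than $v$, then $v'$ has just been marked. Its counter has grown, so its new address exceeds the old address of $v$.

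*The bounds.* Let $x^n$ be the final address of the final position of marker $n$. Every input extending that position yields $x^n$, so $P_T(x^n)\ge2^{-n-2}$. A program in $D_n$ with output converging to $x^n$ would cause another advance. Therefore, by universality and Lemma 3.1,
$$KP^E(x^n)\le n+O(1),\qquad K^E(x^n)\ge n+\kappa(n)-O(1).$$
Shifting $n$ by a constant and using Lemma 2.1(c) gives the lower bound on the maximum. Theorem 4.1 gives the upper bound.

Finally, for any $x$ of positive probability,
$$K^E(x)\ge n+\kappa(n)-O(1)\quad\Longrightarrow\quad KP^E(x)\ge n-O(1). \tag{8}$$
Indeed, if $m=KP^E(x)<n$, then Theorem 4.1 and Lemma 2.1(c) give $n-m\le2\log(n-m+1)+O(1)$, so $n-m$ is bounded. Thus $KP^E(x^n)=n+O(1)$, and (2) gives the stated value of $K^E(x^n)$. $\Box$

### 5.2 All Three Machine Types

The next lemma gives strings that are probable on the weakest machines and hard to describe on the strongest.

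**Lemma 5.1.** Let $n_1,n_2,\dots$ be a sequence of natural numbers that is computable in the limit. There are unary strings $y^d$ with
$$KP^M(y^d)\le n_d+2\log d+O(1),\qquad K^G(y^d)\ge n_d+\kappa(n_d)-O(1).$$

**Proof.** An MTM draws $d$ with probability at least a constant times $d^{-2}$ and runs the approximation of $n_d$. Initially, and whenever the guess changes, it takes the current guess $n$ and reserves a block of $2^{n+1}$ consecutive integers beyond all its earlier blocks. It selects an element $m$ of the block with $n+1$ fresh input bits and extends its output to $1^m$.

The blocks depend only on $d$, and there is a last one. Each of its $2^{n_d+1}$ elements gives a string that satisfies the first inequality. At most $2^{n_d}$ of these strings are limit outputs of programs in the set $D_{n_d}$ for $U^G$. Choose any other one and apply Lemma 3.1. $\Box$

**Theorem 5.2.** Let $C\in\{M,E,G\}$. An approximable function $f$ is a correction for $C$ if and only if $f\ge\kappa-O(1)$. The condition remains necessary if Definition 2.1 is restricted to finite unary strings.

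**Proof.** Sufficiency is Theorem 4.1. Suppose $\kappa-f$ is unbounded above. With a halting oracle we can search, given $d$, for some $m_d\ge3d$ with $\kappa(m_d)-f(m_d)>d$. So $m_d$ is computable in the limit.

Apply Lemma 5.1 to $n_d=m_d-\lceil3\log d\rceil$. For large $d$ we have $P^C(y^d)\ge2^{-m_d}$. On the other hand, Lemma 2.1(c) gives
$$K^C(y^d)\ge m_d+\kappa(m_d)-O(\log d)\ge m_d+f(m_d)+d-O(\log d).$$
Hence $f$ is not a correction. $\Box$

## 6 Consequences

### 6.1 The Three Conjectures

**Corollary 6.1.** Let $C\in\{M,E,G\}$. A computable function $f:\mathbb N\to\mathbb N$ is a correction for $C$ if and only if $\sum_n2^{-f(n)}<\infty$. Moreover,
$$K^C(x)-KP^C(x)-\log(KP^C(x)+1)$$
is unbounded above on finite unary strings. Thus Conjectures 5.1, 5.2 and 5.3 of [16] are false.

**Proof.** If the sum converges, the classical Coding Theorem gives $K(n)\le f(n)+O(1)$. Lemma 2.1(b) and Theorem 4.1 then show that $f$ is a correction.

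Conversely, suppose $f$ is a correction, even if only on unary strings. Then $f\ge\kappa-O(1)$ by Theorem 5.2, and the sum converges by Lemma 2.1(a).

If the displayed quantity were bounded above, the nondecreasing function $\lceil\log(n+1)\rceil$ would be a correction on unary strings. Its sum diverges. $\Box$

### 6.2 The Original Correction Term

If the integer in (1) is written in unary, (1) follows from (2) and Lemma 2.1(b). The improvement is unbounded. Indeed, $P^E(1^n)=O(P^M(1^n))$ by the simulation in the proof of Lemma 2.1(b), so Corollary 6.1 shows that $K^E(1^n)-\kappa(n)$ is unbounded above.

The gain over the halting correction $K(n)$ can be almost the whole term. Let $\Omega$ be Chaitin's halting probability and put $n=2^k+\lfloor2^k\Omega\rfloor$. Then $K(n)\ge k-O(1)$ by [3]. But $n$ can be approximated from below given $k$, so $\kappa(n)=O(\log k)$.

The convention of [16] is to identify $n$ with the string $\beta(n)$ such that $1\beta(n)$ is the binary expansion of $n$. Under this reading (1) fails, and so does its GTM analogue, Theorem 5.4 of [16], with $T=U^E$. The reason is that $\beta(n)$ can increase lexicographically while $n$ decreases, which causes the overestimate of Example 1.1.

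**Theorem 6.1.** The quantity $K^G(x)-KP^E(x)-K^E(\beta(KP^E(x)))$ is unbounded above on finite unary strings.

**Proof.** Let $F(n)$ be the probability that $U^M$ prints at least $n$ bits. It is enumerable and nonincreasing, and $2^{-\kappa(n)}\le F(n)-F(n+1)$.

Given $d$, put $r(k)=2^{k+d+2}+3\cdot2^d$, so that $\beta(r(k))=0^k110^d$. Let $k_d$ be the largest $k\in\{1,\dots,2^d\}$ with
$$F(r(k))\le1-(k-1)2^{-d}.$$
The value $k=1$ qualifies. Failure of this inequality is semidecidable, so $k_d$ is the limit of a computable nonincreasing sequence, uniformly in $d$.

We have $F(r(k_d+1))\ge1-k_d2^{-d}$, by maximality if $k_d<2^d$ and trivially otherwise. Hence $n_d=r(k_d)$ satisfies $\kappa(n_d)\ge d$.

Take $y^d$ from Lemma 5.1 and put $m=KP^E(y^d)$. That lemma and (8) give $|m-n_d|=O(\log d)$. So for large $d$,
$$\beta(m)=0^{k_d}1z,$$
where $z$ is the $(d+1)$-bit expansion of $2^d+m-n_d$.

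An EOM can read $d$ and $m-n_d$ from $O(\log d)$ bits and output $0^k1z$ for the successive guesses $k$ of $k_d$. These outputs increase lexicographically as $k$ decreases. Thus $K^E(\beta(m))=O(\log d)$, whereas $K^G(y^d)\ge m+d-O(\log d)$. $\Box$

The qualitative conclusion of [16], that objects without short descriptions are improbable, is unaffected. It follows from (2), since $\kappa(n)\le\log n+2\log\log n+O(1)$.

### 6.3 The Universal Cumulatively Enumerable Measure

Let $\mu^E(z)$ be the probability that the limit output of $U^E$ begins with $z\in B^*$. By [16, Section 4], it agrees within constant factors with the universal cumulatively enumerable measure. Let $Km^E(z)$ be the least length of a program whose limit output begins with $z$. The following is the exact form of Theorem 5.6 of [16].

**Corollary 6.2.** For all large $n$,
$$\max\{Km^E(z):\mu^E(z)\ge2^{-n}\}=n+\kappa(n)+O(1).$$

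**Proof.** For the upper bound, apply the proof of Theorem 4.1 to the set of extensions of $z$.

For the lower bound, a machine that copies its input shows that all strings of length $n+1$ have $\mu^E(z)\ge2^{-n-O(1)}$. At most $2^n$ of them are prefixes of limit outputs of programs in $D_n$. Apply Lemma 3.1 to any other one, and shift $n$ by a constant using Lemma 2.1(c). $\Box$

### 6.4 Relation to Previous Work

The closest work is Schmidhuber's [16, 17]. The quantiles in Lemma 4.1 are a form of his interval construction. Poland [15] obtained a coding theorem for EOMs with no correction term after changing the definition of complexity. Theorem 5.1 shows that some such change is unavoidable. Chernov and Schmidhuber [4] compared GTM complexities with oracle prefix complexities, for finite and infinite sequences, and pointed out that the two models may differ. We claim no novelty for upper bounds with a correction such as $K(n)$. To our knowledge, the correction $\kappa$ and its optimality are new.

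Gács [8] and Day [5] separated monotone complexity from the negative logarithm of a priori probability. Their complexity counts only the bits needed to produce a given prefix, so their results concern a different question from Conjecture 5.1. Coding theorems for enumerated sets, begun by Solovay and continued in [18], concern yet another output model. Complexities based on possibly infinite computations and on approximation from below were studied in [1, 7].

Several ingredients have familiar antecedents. Lemma 3.1 is a nonhalting counterpart of Chaitin's bound on the number of short halting programs [3]. The splitting and merging of intervals resembles buddy storage allocation [12], and SCHEDULE places intervals as in a Whitney decomposition. The matching in Lemma 4.1 uses Hall's theorem [10]. Lemma 4.2 combines the oracle treatment of lower limits in [14, 2] with the covering of trees of bounded width by chains (compare [6]). Theorem 5.1 uses the finite injury method of Friedberg and Muchnik. For computability in the limit see [9], and for the dominance relations among approximable priors see [11].

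## 7 Concluding Remarks

For enumerable objects, the worst-case price of turning probability $2^{-n}$ into a self-delimiting program is $\kappa(n)$ bits, up to a constant. The price comes from the input mechanism. The number of bits a machine has read is itself a quantity approximated from below, and $2^{-\kappa}$ is the universal distribution for such quantities. This is why one function serves three machine types of very different expressive power.

For MTMs and GTMs we have proved optimality only among approximable corrections. Their worst-case gap at an individual level $n$ need not be approximable, and we leave its exact value open.
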